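# Sharp Risk Bounds for Quantile Trend Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a quantile sequence can be estimated when its $r$th order total variation is at most $V$ and the errors have arbitrary tails. Constrained and penalized quantile trend filtering are both minimax up to constants in Huber loss, for every order $r$, every radius $V$ and every failure probability down to $e^{-cn}$. This sharpens the slow rate theorems of Madrid Padilla and Chatterjee: it removes a polynomial factor in $V$ and a logarithmic factor, gives exponential tails, and drops independence. For squared error we find the minimax rate and a threshold. Quantile trend filtering attains the rate when $V=O(n^{2r(r-1)/(4r-1)})$, and once $V$ grows past this order no choice of tuning parameter does. A clipping step restores optimality. The upper bounds for quantile trend filtering also hold in expectation under any polynomial tail, including Cauchy errors.

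**Keywords:** Total variation, nonparametric quantile regression, minimax rate, heavy tails.

## 1 Introduction

### 1.1 Introduction

We observe $y_i=\theta_i^*+\epsilon_i$ for $i=1,\dots,n$, where $\theta_i^*$ is the $\tau$-quantile of $y_i$, and we wish to estimate $\theta^*$. Let $\rho_\tau(t)=\max\{\tau t,(\tau-1)t\}$, let $D$ be the first difference operator, and put $\mathrm{TV}^{(r)}(\theta)=n^{r-1}\|D^r\theta\|_1$. The constrained (CQTF) and penalized (PQTF) quantile trend filtering estimators of order $r\ge1$ are

$$\hat\theta_V\in\arg\min_{\mathrm{TV}^{(r)}(\theta)\le V}\sum_{i=1}^n\rho_\tau(y_i-\theta_i),\qquad \hat\theta_\lambda\in\arg\min_{\theta\in\mathbb R^n}\Big\{\sum_{i=1}^n\rho_\tau(y_i-\theta_i)+\lambda\,\mathrm{TV}^{(r)}(\theta)\Big\}.$$

Our statements apply to every minimizer. Error is measured by the Huber type loss and by the mean squared error,

$$\Delta_n^2(\delta)=\frac1n\sum_{i=1}^n\min\{|\delta_i|,\delta_i^2\},\qquad \|\delta\|_n^2=\frac1n\sum_{i=1}^n\delta_i^2 .$$

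Our starting point is Theorem 1 of Madrid Padilla and Chatterjee (2022), cited below as [MC]. For independent errors and $V\ge V^*:=\mathrm{TV}^{(r)}(\theta^*)$, it states that

$$\Delta_n^2(\hat\theta_V-\theta^*)=O_{\rm pr}\Big[V^{\frac2{2r+1}}n^{-\frac{2r}{2r+1}}\max\Big\{1,\big(V/n^{r-1}\big)^{\frac{2r-1}{2r+1}}\Big\}\Big].\tag{1}$$

Their Theorem 3 gives the rate $n^{-2r/(2r+1)}(\log n)^{1/(2r+1)}$ for the PQTF estimator when $V^*\asymp1$. They ask whether such bounds hold in squared error, with high probability, in expectation, and for a growing number of quantile levels.

### 1.2 Notation

Write $\Delta^2=n\Delta_n^2$ and $[n]=\{1,\dots,n\}$, and let $\|\cdot\|$ be the Euclidean norm. Unless stated otherwise, the positive constants $c,C,n_0$ depend only on $r$ and on the constants $\underline f,L$ of Assumption A below. They may change from line to line, and we always take $n\ge n_0$. For $V>0$ and $x\ge1$ put

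$$\phi=V^{\frac2{2r+1}}n^{-\frac{2r}{2r+1}},\qquad w=x+\log n,\qquad V_c=n^{\frac{2r(r-1)}{4r-1}},\qquad H=(V/V_c)^{\frac{4r-1}{r(2r+1)}},$$

$$R_1(V,x)=\phi+\frac xn+V\Big(\frac wn\Big)^r,\qquad R_2(V,x)=\phi+\frac xn+V^2\Big(\frac wn\Big)^{2r-1}.$$

### 1.3 Summary of Our Results

At failure probability $e^{-x}$, the minimax rate over $\{\mathrm{TV}^{(r)}\le V\}$ is $R_1$ in Huber loss and $R_2$ in squared error (Theorems 1–4). Both versions of quantile trend filtering attain $R_1$. In squared error they attain $R_2+\phi H$, and the extra term is genuine for the CQTF estimator (Theorem 5).

For $r=1$, fixed $x$ and $1\le V\le n^{1/2}$, the orders are as follows.

| | Huber loss | Squared error |
|---|---|---|
| Bound (1) | $Vn^{-2/3}$ | left open |
| CQTF, worst case | $V^{2/3}n^{-2/3}$ | $V^{5/3}n^{-2/3}$ |
| Minimax | $V^{2/3}n^{-2/3}$ | $V^{2/3}n^{-2/3}+V^2n^{-1}\log n$ |

Theorem 6 gives bounds in expectation, and Theorem 7 treats many quantile levels.

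### 1.4 Some Related Literature

Least squares trend filtering is due to Steidl et al. (2006) and Kim et al. (2009). Its sub-Gaussian theory builds on Mammen and van de Geer (1997) and includes Tibshirani (2014), Guntuboyina et al. (2020) and Ortelli and van de Geer (2021). Total variation penalties for quantiles go back to Koenker et al. (1994). Van de Geer (2002) derived entropy based rates for penalized M-estimators.

The closest work after [MC] is Zhang et al. (2023), on constrained additive models with random inputs. In fixed dimension their Huber loss bound is $O_{\rm pr}(\phi\max\{1,V^{(2r-1)/(2r+1)}\})$. For $r=1$, pointwise bounds were proved by Zhang and Chatterjee (2023) for piecewise constant signals, and by Ghoshal and Chatterjee (2026), with near-optimal rates for locally Hölder signals. Madrid Padilla and Chatterjee (2021) bound the squared error of quantile dyadic CART, with logarithmic factors and a dependence on the sup-norms of other quantiles. To our knowledge, the sharp dependence on $V$ and $x$ was not known in either loss.

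## 2 Main Results

### 2.1 Assumption

**Assumption A.** The errors are adapted to a filtration $(\mathcal F_i)$, and there are $\underline f,L>0$ such that, for all $i$ and $0<z\le L$,

$$\mathrm{pr}(\epsilon_i\le z\mid\mathcal F_{i-1})\ge\tau+\underline fz,\qquad \mathrm{pr}(\epsilon_i\ge-z\mid\mathcal F_{i-1})\ge1-\tau+\underline fz .$$

This follows from independence and Assumption A of [MC], read as in their proofs with $\mathrm{pr}(\epsilon_i\le0)=\tau$. It also covers $\epsilon_i=\sigma_i\eta_i$, where the $\eta_i$ are independent errors of that kind and $\sigma_i>0$ is a uniformly bounded function of the past. No moments are assumed.

### 2.2 Results for CQTF Estimator

**Theorem 1.** *Let Assumption A hold, and let $V\ge V^*$ and $1\le x\le cn$. With probability at least $1-e^{-x}$,*

$$\Delta_n^2(\hat\theta_V-\theta^*)\le CR_1(V,x),\qquad \|\hat\theta_V-\theta^*\|_n^2\le C\{R_2(V,x)+\phi H\}.\tag{2}$$

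**Remark 1.** Fix $x$ and let $V\ge n^{-1/2}$, so that the unavoidable term $1/n$ is at most $\phi$. Then $R_1$ never exceeds the order in (1). It is of order $\phi$ for all $V\le n^r(\log n)^{-r(2r+1)/(2r-1)}$, whereas (1) is of order $\phi$ only for $V=O(n^{r-1})$.

**Remark 2.** The proof of (1) in [MC] bounds the sup-norm of the projection of $\delta$ on the row space of $D^r$ by $C\|D^r\delta\|_1$. This fails for $r=2$ and $\delta_i=|i-n/2|$, which matters when $V$ grows. Our proof does not use that step.

### 2.3 Results for PQTF Estimator

Let $m_*$ be the point of $[1,n]$ nearest to $1/\phi$, and put $h=\max\{m_*^{(2r-1)/(2r)},w\}$. Write $\nu=\lambda n^{r-1}$, so that the penalty is $\nu\|D^r\theta\|_1$.

**Theorem 2.** *Let Assumption A hold and let $1\le x\le cn$. There is a constant $C_0$ such that each of the following holds with probability at least $1-e^{-x}$.*

*(a) If $\nu\ge C_0w^r$, then*
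$$\Delta_n^2(\hat\theta_\lambda-\theta^*)\le C\Big\{\frac{\lambda V^*}{n}+\nu^{-2/(2r-1)}+\frac xn\Big\}.$$

*(b) If $V\ge V^*$ and $C_0h^r\le\nu\le Ah^r$, then $\hat\theta_\lambda$ satisfies both bounds in (2), with $C$ depending also on $A$.*

**Remark 3.** Let $V^*\le V\asymp1$, and let $\lambda$ be a large constant multiple of $n^{1/(2r+1)}$. Then both estimators have mean squared error at most $Cn^{-2r/(2r+1)}$ with probability at least $1-\exp(-n^{1/(2r+1)})$. In particular, the logarithm in Theorem 3 of [MC] is unnecessary.

### 2.4 Results for the Minimax Rates

Let $\mathcal P(V)$ be the set of laws of $y$ with independent coordinates that satisfy Assumption A for some $\theta^*$ with $\mathrm{TV}^{(r)}(\theta^*)\le V$. Assumption A forces $\underline fL\le\min\{\tau,1-\tau\}$, and we exclude only equality.

**Theorem 3.** *Let $\underline fL<\min\{\tau,1-\tau\}$, $V>0$ and $1\le x\le n$. With constants depending also on $\tau$, every estimator $\hat\theta$ satisfies*

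$$\sup_{\mathcal P(V)}\mathrm{pr}\{\Delta_n^2(\hat\theta-\theta^*)\ge cR_1(V,x)\}\ge\frac{e^{-x}}4,\qquad \sup_{\mathcal P(V)}\mathrm{pr}\{\|\hat\theta-\theta^*\|_n^2\ge cR_2(V,x)\}\ge\frac{e^{-x}}4 .$$

To attain $R_2$, split $[n]$ into intervals with lengths in $[k,2k)$, where $k=\lceil C'w\rceil$. On each interval, let $\tilde\theta$ minimize the quantile loss over polynomials of degree less than $r$. Let $\theta_i^\dagger$ be the point of $[\tilde\theta_i-\kappa,\tilde\theta_i+\kappa]$ nearest to $(\hat\theta_V)_i$.

**Theorem 4.** *There are constants $C',\kappa$ such that, under the conditions of Theorem 1, $\|\theta^\dagger-\theta^*\|_n^2\le CR_2(V,x)$ with probability at least $1-2e^{-x}$.*

### 2.5 Result for the Squared Error Threshold

The clipping is needed even for Gaussian errors.

**Theorem 5.** *Let the errors be independent, satisfy Assumption A, and have densities bounded by $\bar f$. Let $V_c\le V\le n^{r-1/2}$. For each statement below there is $\theta^*$ with $\mathrm{TV}^{(r)}(\theta^*)\le V$ for which it holds with probability at least $1-Cn^{-1/(2r+1)}$. The constants depend also on $\tau$ and $\bar f$.*

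*(a) $\|\hat\theta_V-\theta^*\|_n^2\ge c\,\phi H$.*

*(b) Simultaneously, every PQTF solution with any $\lambda\ge0$ and every CQTF solution with any positive radius has mean squared error at least*
$$c\,\phi H^\gamma=c\,(V^2/n^{2r-1})^\gamma,\qquad\gamma=\frac{2r}{4r^2-2r+1}<1.$$

**Remark 4.** Fix $x$ and $\eta>0$, and let $V\le n^{r-1/2-\eta}$. This is nearly the whole range in which $R_2\to0$. By Theorems 1, 3, 4 and 5, quantile trend filtering is minimax in squared error in this range **if and only if** $V=O(V_c)$. Part (b) covers data-driven and oracle tuning. For $r=1,2,3$ the thresholds are $1$, $n^{4/7}$ and $n^{12/11}$.

### 2.6 Results in Expectation and for Multiple Quantiles

**Theorem 6.** *Let Assumption A hold, and suppose that $\mathrm{pr}(|\epsilon_i|>t\mid\mathcal F_{i-1})\le Kt^{-\alpha}$ for some $K,\alpha>0$ and all $i$ and $t>0$. If $V\ge V^*$, then, with constants depending also on $K$ and $\alpha$,*

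$$E\Delta_n^2(\hat\theta_V-\theta^*)\le CR_1(V,1),\qquad E\|\hat\theta_V-\theta^*\|_n^2\le C\{R_2(V,1)+\phi H\}.$$

*The same holds for $\hat\theta_\lambda$ with $\nu=Ah^r$, where $h$ is computed at $x=1$ and $A$ is a sufficiently large constant, on which $C$ may depend.*

**Remark 5.** It is suggested in [MC] that the expected loss might not exist for Cauchy errors. By Theorem 6 it is finite and of the optimal order.

For i.i.d. errors, some polynomial tail is also necessary. Every solution has $\max_i\hat\theta_i\ge\min_iy_i$, since otherwise an upward shift lowers the objective. Finite risk at one sample size $n$ therefore gives $E(\min_i\epsilon_i)_+<\infty$, and hence $\mathrm{pr}(\epsilon_1>t)=O(t^{-1/n})$. The left tail is symmetric.

Finally, let $\Lambda\subset(0,1)$ be finite. Following [MC], let $\{\hat\theta(\tau)\}$ minimize $\sum_{\tau\in\Lambda}\sum_i\rho_\tau\{y_i-\theta_i(\tau)\}$ subject to $\mathrm{TV}^{(r)}\{\theta(\tau)\}\le V(\tau)$ and $\theta(\tau)\le\theta(\tau')$ for $\tau<\tau'$.

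**Theorem 7.** *Let Assumption A hold at every $\tau\in\Lambda$ with common $\underline f,L$. Let $\mathrm{TV}^{(r)}\{\theta^*(\tau)\}\le V(\tau)\le V$ and $1\le x\le cn$. With probability at least $1-|\Lambda|e^{-x}$,*
$$\frac1{|\Lambda|}\sum_{\tau\in\Lambda}\Delta_n^2\{\hat\theta(\tau)-\theta^*(\tau)\}\le CR_1(V,x).$$

For $V\asymp1$, the rate $n^{-2r/(2r+1)}$ thus persists for up to $\exp(n^{1/(2r+1)})$ levels.

## 3 Proof Ideas

### 3.1 General Ideas

Define

$$\hat M(\delta)=\sum_{i=1}^n\{\rho_\tau(\epsilon_i-\delta_i)-\rho_\tau(\epsilon_i)\}=\sum_{i=1}^n\int_0^{\delta_i}(1\{\epsilon_i\le z\}-\tau)\,dz .\tag{3}$$

All the upper bounds follow from one inequality.

**Proposition 1.** *Let Assumption A hold, and let $1\le x\le cn$ and $m\in[1,n]$. With probability at least $1-e^{-x}$, for all $\delta\in\mathbb R^n$,*

$$\hat M(\delta)\ge c_1\Delta^2(\delta)-C_1(m^{r-1/2}+w^r)\|D^r\delta\|_1-C_1(n/m+x).$$

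A discrete Gagliardo–Nirenberg inequality reduces every order to $r=1$. There, both (3) and the total variation are integrals over the level sets of $\delta$, as in the analysis of $L^1$ denoising by Chan and Esedoḡlu (2005). Each level below $L$ is controlled by a reflected random walk, and integrating over these levels produces no logarithm. Levels above $L$ produce the term $w^r$.

Deriving martingale tails from a pathwise inequality follows the principle of Rakhlin and Sridharan (2017). Our pathwise inequality is in the spirit of Kapralov and Panigrahy (2011).

### 3.2 Theorems 3, 4 and 5

The last terms of $R_1$ and $R_2$ arise because a run of about $w$ outliers can imitate a tall, narrow bump in the signal. Quantile trend filtering misses even wider bumps, of width up to about $\nu^{1/r}$, whatever their height. This is a higher order form of the contrast independence studied by Chan and Esedoḡlu, and it drives Theorem 5.

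The pilot $\tilde\theta$ in Theorem 4 recovers such bumps. Blocks of logarithmic size are also used against outliers by Madrid Padilla and Chatterjee (2021).

## 4 Discussion

We have treated the slow rates only, and have not revisited the fast rates of [MC] for discrete splines. Three questions remain open.

- We have not shown that the exponent in Theorem 5(b) is attained.
- The estimator in Theorem 4 uses $V,x,\underline f$ and $L$, and an adaptive version would be useful.
- The last terms in Theorem 3 are obtained with errors that are not identically distributed, as the model of [MC] allows. They might be smaller for i.i.d. errors.

## Appendix A. Proof of Proposition 1

### A.1 Lemmas Required for the Proof

Let $J(\delta)=\|\delta\|_\infty+\|D\delta\|_1$, and let $(S\delta)_i=\mathrm{sign}(\delta_i)(|\delta_i|-L)_+$. Applying coordinatewise a 1-Lipschitz map that fixes zero does not increase $J$. For an interval $B$, let $\delta_B$ be the restriction of $\delta$ to $B$. Its $r$th difference is empty if $|B|\le r$. We will use

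$$|t|\le\eta+\eta^{-1}\min\{|t|,t^2\}\qquad(0<\eta\le1).\tag{4}$$

**Lemma 1.** *For $\delta\in\mathbb R^k$ there is a polynomial sequence $p$ of degree less than $r$ with $\|\delta-p\|_\infty\le k^{r-1}\|D^r\delta\|_1$. Moreover,*

$$J(\delta)\le C_r\{k^{-1}\|\delta\|_1+k^{r-1}\|D^r\delta\|_1\}.\tag{5}$$

*For $\delta\in\mathbb R^n$ and every real $k\in[1,n]$,*

$$J(\delta)\le C\{k^{-1}\|\delta\|_1+k^{r-1}\|D^r\delta\|_1\},\tag{6}$$
$$J(S\delta)\le C\{k^{-1}\Delta^2(\delta)+k^{r-1}\|D^r\delta\|_1\}.\tag{7}$$

*Proof.* The first two claims are immediate if $k\le r$. Otherwise let $p$ interpolate the first $r$ entries of $\delta$, and put $g=\delta-p$. For $j<r$ the first entry of $D^jg$ vanishes, so $\|D^jg\|_\infty\le\|D^{j+1}g\|_1$. Hence
$$\|g\|_\infty\le\|Dg\|_1\le k^{r-1}\|D^r\delta\|_1.$$

Let $q=\lfloor k/r\rfloor$. For each $i\in[q]$, Lagrange interpolation gives $\|p\|_\infty\le(k/q)^{r-1}\sum_{l=0}^{r-1}|p_{i+lq}|$. Averaging over $i$ gives $\|p\|_\infty\le(2r)^r\|p\|_1/k$. Also $\|Dp\|_1\le2r\|p\|_\infty$, because $p$ has at most $r$ monotone pieces. Since $\|p\|_1\le\|\delta\|_1+k\|g\|_\infty$, (5) follows.

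Now split $[n]$ into intervals $B$ with $k/2\le|B|\le2k$. Every vector satisfies $J(v)\le3\sum_BJ(v_B)$, so (5) gives (6).

For (7), only blocks with $\|\delta_B\|_\infty>L$ contribute. On such a block, use (4) in (5) with $\eta=\min\{1,L/(2C_r)\}$. This gives
$$J(\delta_B)\le L/2+C\{k^{-1}\Delta^2(\delta_B)+k^{r-1}\|D^r\delta_B\|_1\}.$$
Here $L/2\le J(\delta_B)/2$ can be absorbed on the left. Use $J(S\delta_B)\le J(\delta_B)$ and sum over blocks. ∎

For $I\subset[n]$, let $N(I)$ be the number of maximal intervals in $I$. If $\delta\ge0$ and $\delta_{n+1}:=0$, then

$$\int_0^\infty N(\{i:\delta_i>z\})\,dz=\sum_{i=1}^n(\delta_i-\delta_{i+1})_+\le J(\delta).\tag{8}$$

**Lemma 2.** *Let $b,\ell,z_0>0$. For $0<z\le z_0$, let $\xi_i(z)\in[-1,1]$ be adapted and jointly measurable, with $E\{\xi_i(z)\mid\mathcal F_{i-1}\}\le-2bz$. With probability at least $1-e^{-x}$, for all $\delta\in[0,z_0]^n$,*

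$$\sum_{i=1}^n\int_0^{\delta_i}\xi_i(z)\,dz\le\ell J(\delta)+\frac1b\Big(\frac{2n}{\ell^2}+x\Big).$$

*Proof.* **Step 1: one level.** Fix $z$ and write $\beta=bz\le1/2$. Set $X_0=0$. Let $X_i$ be the point of $[0,\ell]$ nearest to $X_{i-1}+\xi_i$, and let $O_i=(X_{i-1}+\xi_i-\ell)_+$. Then $\xi_i\le X_i-X_{i-1}+O_i$, so for every $I\subset[n]$,
$$\sum_{i\in I}\xi_i\le\ell N(I)+\sum_{i=1}^nO_i .$$

The function $\psi(t)=e^{\beta t}-1-\beta t$ is convex and nonnegative, with $\psi(0)=0$. Together with $e^s\le1+s+s^2$ for $|s|\le1$, this gives
$$\psi(X_i)+\psi'(\ell)O_i\le\psi(X_{i-1}+\xi_i)\le\psi(X_{i-1})+\beta(e^{\beta X_{i-1}}-1)(\xi_i+\beta)+\beta^2 .$$
Sum over $i$ and divide by $\psi'(\ell)=\beta(e^{\beta\ell}-1)$. With the predictable weights $p_i(z)=(e^{\beta X_{i-1}}-1)/(e^{\beta\ell}-1)\in[0,1]$, we obtain

$$\sum_{i\in I}\xi_i(z)\le\ell N(I)+\sum_{i=1}^np_i(z)\{\xi_i(z)+bz\}+\frac{nbz}{e^{bz\ell}-1}.\tag{9}$$

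**Step 2: integration.** Take $I=\{i:\delta_i>z\}$ and integrate (9) over $(0,z_0]$. By (8), the first term on the right contributes at most $\ell J(\delta)$. The last contributes at most $\pi^2n/(6b\ell^2)$. The middle term contributes $\sum_iY_i$, where
$$Y_i=\int_0^{z_0}p_i(z)\{\xi_i(z)+bz\}\,dz$$
does not depend on $\delta$.

**Step 3: concentration.** Put $P_i=\int_0^{z_0}p_i(z)\,dz$. Since $0\le p_i\le1$,
$$E(Y_i\mid\mathcal F_{i-1})\le-b\int_0^{z_0}zp_i(z)\,dz\le-bP_i^2/2 .$$
Given $\mathcal F_{i-1}$, the variable $Y_i$ lies in an interval of length $2P_i$. Hoeffding's lemma gives $E(e^{bY_i}\mid\mathcal F_{i-1})\le1$. Hence $\mathrm{pr}(\sum_iY_i>x/b)\le e^{-x}$. ∎

### A.2 Proof of Proposition 1

Let $\xi_i(z)=\tau-1\{\epsilon_i\le z\}+\underline fz/2$. Since $\tau+\underline fL\le1$, Lemma 2 applies with $b=\underline f/4$ and $z_0=L$. On its event, for all $\delta\ge0$,
$$\hat M(\delta\wedge L)\ge(\underline f/4)\|\delta\wedge L\|^2-\ell J(\delta)-C(n/\ell^2+x).$$

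Next, $\xi_i(L)$ has range one and conditional mean at most $-\underline fL/2$. So $E[\exp\{4\underline fL\xi_i(L)\}\mid\mathcal F_{i-1}]\le1$. By a union bound, with probability at least $1-e^{-x}$, the sum of the $\xi_i(L)$ over every interval is at most $(x+2\log n)/(4\underline fL)\le Cw$. For $\delta\ge0$ and $v=S\delta$, (3) and (8) then give
$$\hat M(\delta)-\hat M(\delta\wedge L)\ge\sum_iv_i\{\underline fL/2-\xi_i(L)\}\ge(\underline fL/2)\|v\|_1-CwJ(v).$$

The same argument for $(-\epsilon,1-\tau)$ handles $\delta\le0$, and in general $\hat M(\delta)=\hat M(\delta_+)+\hat M(-\delta_-)$. Replace $x$ by $x+\log4$ in the four events. With probability at least $1-e^{-x}$, for all $\delta$,

$$\hat M(\delta)\ge c_0\Delta^2(\delta)-2\ell J(\delta)-CwJ(S\delta)-C(n/\ell^2+x).\tag{10}$$

Take $\ell=a\sqrt m$. By (6) with $k=m$ and (4) with $\eta=m^{-1/2}$,
$$2\ell J(\delta)\le Ca\{\Delta^2(\delta)+n/m+m^{r-1/2}\|D^r\delta\|_1\}.$$
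By (7) with $k=w/a$,
$$wJ(S\delta)\le Ca\Delta^2(\delta)+Ca^{1-r}w^r\|D^r\delta\|_1 .$$
Choose the constant $a\le1$ so small that these bounds subtract at most $c_0\Delta^2(\delta)/2$ in (10). The requirement $w/a\le n$ holds because $x\le cn$ and $n\ge n_0$. ∎

## Appendix B. Proofs of the Upper Bounds

Write $\hat\delta=\hat\theta-\theta^*$ and $U=V/n^{r-1}$. Put $m_0=1/\phi$ and $h_0=m_0^{(2r-1)/(2r)}$. Direct calculation gives

$$U=nm_0^{-r-1/2},\qquad Uh_0^r=n\phi,\qquad Uh_0^{r-1}=H.\tag{11}$$

It follows that $n/m_*\le1+Uh^r$. Also $h\le\max\{h_0,w\}$.

We also note that

$$Uw^{r-1}=O(1)\quad\text{implies}\quad Uw^r=O(x+n\phi).\tag{12}$$

Indeed, if $x\ge\log n$ then $Uw^r=O(w)=O(x)$. If $x<\log n$, then $U=O(1)$ gives $Uw^r=O(U^{2/(2r+1)}\log^rn)=O(n\phi)$. When $Uw^{r-1}\ge1$ we have $Uw^r\le U^2w^{2r-1}$ instead. Therefore $R_1\le CR_2$ in all cases.

### B.1 Proofs of Theorems 1, 2 and 7

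The CQTF estimator satisfies $\hat M(\hat\delta)\le0$ and $\|D^r\hat\delta\|_1\le2U$. Proposition 1 with $m=m_*$ gives

$$\Delta^2(\hat\delta)+h^r\|D^r\hat\delta\|_1\le C(x+Uh^r).\tag{13}$$

The right side is at most $CnR_1$. By (7) with $k=h$, and since $x\le h$,
$$\|\hat\delta\|_\infty\le L+J(S\hat\delta)\le C(1+Uh^{r-1}).$$
Consequently
$$\|\hat\delta\|^2\le\max\{1,\|\hat\delta\|_\infty\}\Delta^2(\hat\delta)\le C(x+Uh^r+U^2h^{2r-1})\le Cn(R_2+\phi H).$$
This proves Theorem 1.

The PQTF estimator satisfies

$$\hat M(\hat\delta)+\nu\|D^r\hat\delta\|_1\le2\nu\|D^r\theta^*\|_1=2\lambda V^*.\tag{14}$$

Set $C_0=4C_1$. Whenever $\nu\ge C_0\max\{m^{r-1/2},w^r\}$, Proposition 1 gives
$$c_1\Delta^2(\hat\delta)+(\nu/2)\|D^r\hat\delta\|_1\le2\lambda V^*+C_1(n/m+x).$$
The choice $m=\min\{n,(\nu/C_0)^{2/(2r-1)}\}$ proves Theorem 2(a). The choice $m=m_*$ gives (13), and hence Theorem 2(b).

For Theorem 7, Assumption A implies that the true quantile sequences are ordered, so they are feasible. Thus $\sum_\tau\hat M_\tau\{\hat\delta(\tau)\}\le0$. Apply Proposition 1 with $m=m_*$ at each level and add the inequalities. Its constants do not depend on $\tau$. ∎

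### B.2 Proof of Theorem 4

Apply Proposition 1 within each block $B$, with $m=|B|$ and with $w$ in place of $x$. This is permitted when $C'$ is large. With probability at least $1-ne^{-w}=1-e^{-x}$, on every block,
$$\hat M_B(\delta_B)\ge c_1\Delta^2(\delta_B)-Ck^r\|D^r\delta_B\|_1-Ck .$$

Let $\tilde\delta=\tilde\theta-\theta^*$ and $a_B=k^{r-1}\|D^r\theta_B^*\|_1$, so that $\sum_Ba_B\le k^{r-1}U$. Comparing $\tilde\theta_B$ with the polynomial that Lemma 1 provides for $\theta_B^*$ gives $\hat M_B(\tilde\delta_B)\le Cka_B$. Since $D^r\tilde\delta_B=-D^r\theta_B^*$, we obtain $\Delta^2(\tilde\delta_B)\le Ck(1+a_B)$. By (4) and (5), for a constant $\kappa\ge1$,
$$\|\tilde\delta_B\|_\infty\le(\kappa/2)(1+a_B).$$

If $|\tilde\delta_i|\le\kappa$, the clipping interval contains $\theta_i^*$, so $|\theta_i^\dagger-\theta_i^*|\le\min\{|\hat\delta_i|,2\kappa\}$. Otherwise the block containing $i$ has $a_B>1$, and $|\theta_i^\dagger-\theta_i^*|\le2\kappa a_B$. Hence
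$$\|\theta^\dagger-\theta^*\|^2\le2\kappa\Delta^2(\hat\delta)+Ck\sum_Ba_B^2\le2\kappa\Delta^2(\hat\delta)+CU^2w^{2r-1}.$$
Theorem 1 and $R_1\le CR_2$ finish the proof. ∎

### B.3 Proof of Theorem 6

**Step 1: a crude bound.** Fix an integer $q>4/\alpha$, and let $T$ be the $q$th largest $|\epsilon_i|$. Successive conditioning and a union bound give $\mathrm{pr}(T>t)\le(nKt^{-\alpha})^q$. Thus $ET^4\le Cn^q$.

Let $\tau_0=\min\{\tau,1-\tau\}\ge\underline fL$. The $i$th term of $\hat M(\delta)$ is at least $\tau_0|\delta_i|-|\epsilon_i|$, and also at least $-|\delta_i|$. Using (6) with $k$ a large constant,
$$\hat M(\delta)\ge\tau_0\|\delta\|_1-nT-2q\|\delta\|_\infty\ge(\tau_0/2)\|\delta\|_1-nT-C\|D^r\delta\|_1 .$$
The constraint, or (14) with $C\le\nu\le An^r$, now yields $\|\hat\delta\|_1\le C(nT+n^rU)$. So $(E\|\hat\delta\|_1^4)^{1/4}\le Cn^{q+r}(1+U)$.

**Step 2: integrating the tail.** Put $Z_1=\Delta^2(\hat\delta)$ and $Z_2=\|\hat\delta\|^2$, so that $Z_j\le\|\hat\delta\|_1^j$. Put $\beta_1=nR_1(V,1)$ and $\beta_2=n\{R_2(V,1)+\phi H\}$, so that $\beta_j\ge1+U^j$.

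Let $x_1=4(q+r)\log n$. Theorems 1 and 2(b) give $\mathrm{pr}(Z_j>Cx^{2r}\beta_j)\le e^{-x}$ for $1\le x\le x_1$. Theorem 2(b) applies throughout this range when $A$ is large, because $h$ varies only by a constant factor.

Integrating shows that the event $\{Z_j\le Cx_1^{2r}\beta_j\}$ contributes $O(\beta_j)$ to $EZ_j$. By Cauchy–Schwarz, its complement contributes at most $Cn^{j(q+r)}(1+U)^je^{-x_1/2}=O(\beta_j)$. ∎

## Appendix C. Proofs of the Lower Bounds

Fix a smooth $G:\mathbb R\to[0,1]$ that vanishes outside $(0,1)$ and equals one on $[1/4,3/4]$. A *$k$-bump* is a translate $b$ of the sequence $G\{i/(k+1)\}$. It is supported on $k$ consecutive indices, equals one on at least $k/2$ of them, and satisfies $\|D^rb\|_1\le Ck^{1-r}$.

### C.1 Proof of Theorem 3

It suffices to treat the three terms of each rate separately. Let $\mathcal L$ denote either $\Delta^2$ or $\|\cdot\|^2$. Working coordinatewise, one checks that

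$$\mathcal L(\theta-\theta')+\mathcal L(\theta-\theta'')\ge\mathcal L(\theta'-\theta'')/4 .\tag{15}$$

Let $g$ be the continuous density that equals $\underline f$ on $[-L,L]$ and has exponential left and right tails of masses $\tau-\underline fL$ and $1-\tau-\underline fL$. It satisfies Assumption A. For two shifts of $g$ at distance $s$, both the log-likelihood ratio and the $L^1$ distance are $O(s)$. Their Kullback–Leibler divergence is therefore at most $Cs^2$.

**Step 1: the term $x/n$.** Take errors with density $g$, and compare the constant signals $0$ and $a\sqrt{x/n}$. For a small constant $a\le1$, the divergence is at most $x$. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). Together with (15), this gives the claim.

**Step 2: the term $\phi$.** If $m_0>n$, this term is dominated by $x/n$. If $m_0<1$, it is dominated by the third term. Otherwise let $k=\lfloor m_0\rfloor$, and take $N=\lfloor n/k\rfloor$ disjoint $k$-bumps $b_j$. With errors of density $g$, consider
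$$\theta^\sigma=ak^{-1/2}\sum_{j=1}^N\sigma_jb_j,\qquad\sigma\in\{0,1\}^N.$$

For a small constant $a$, (11) gives $\|D^r\theta^\sigma\|_1\le U$, and Pinsker's inequality puts neighbouring laws within total variation distance $1/2$. Under the uniform prior, any estimate of $\sigma$ thus makes at least $N/4$ errors on average. It therefore makes at least $N/8$ errors with probability at least $1/7>e^{-x}/4$.

Estimate each $\sigma_j$ by minimizing the loss from $\hat\theta$ on block $j$. By (15), each error contributes at least $a^2/16$ to $\mathcal L(\hat\theta-\theta^\sigma)$. Since $N\asymp n\phi$, the claim follows.

**Step 3: the last term.** Put
$$\eta=\min\{\tau,1-\tau\}-\underline fL,\qquad k=\Big\lfloor\frac{w}{1+\log(1/\eta)}\Big\rfloor\in[1,n],\qquad N=\lfloor n/k\rfloor.$$
Then $N\eta^k\ge(n/2)e^{-k}\eta^k\ge e^{-x}/2$. Take disjoint $k$-bumps $b_1,\dots,b_N$. Set $\theta^0=0$ and $\theta^j=tb_j$, where $t=cUk^{r-1}$ makes $\|D^r\theta^j\|_1\le U$. Write $s_i=\sum_j\theta_i^j$.

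Choose densities
$$q_i\ge\eta\,g(\cdot-s_i)+\underline f\,1_{[-L,L]}$$
with mass $\tau$ on $(-\infty,0]$. They exist because the right side has mass at most $\min\{\tau,1-\tau\}$ on each half-line. Let $P_0=\bigotimes_iq_i$. Obtain $P_j$ from $P_0$ by replacing $q_i$ with $g(\cdot-s_i)$ on block $j$. Then $P_j\in\mathcal P(V)$ has quantile sequence $\theta^j$, and $P_0\ge\eta^kP_j$.

By (15), the events $E_j=\{\mathcal L(\hat\theta-\theta^j)<\mathcal L(\theta^1)/8\}$, $0\le j\le N$, are disjoint. Either $P_j(E_j^c)\ge1/2$ for some $j\ge1$, or
$$P_0(E_0^c)\ge\sum_{j\ge1}P_0(E_j)\ge N\eta^k/2\ge e^{-x}/4 .$$

Finally, $\|\theta^1\|^2\ge cU^2w^{2r-1}$. If $t\ge1$, then also $\Delta^2(\theta^1)\ge cUw^r$. If $t<1$, then (12) shows that the third term of $R_1$ is dominated by the other two. ∎

### C.2 Lemmas Required for the Proof of Theorem 5

**Lemma 3.** *Let $(r+2)k\le n$, and let $\theta^*$ be a positive multiple of the $k$-bump on $\{rk+1,\dots,(r+1)k\}$. There is $C_*$, depending only on $r$, such that for any data and any $\nu\ge C_*k^r$,*
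$$\|\hat\theta_\lambda-\theta^*\|\ge2^{-r}\|\theta^*\|.$$

*Proof.* The optimality conditions give $z\in[-1,1]^{n-r}$ such that $\|(D^r)^\top z\|_\infty\le1/\nu$, and $z_j=\mathrm{sign}(D^r\hat\theta)_j$ whenever $(D^r\hat\theta)_j\ne0$. Extend $z$ by zero to $\mathbb Z$. Then $\|D^rz\|_\infty\le1/\nu$.

We claim that $\|Dz\|_\infty\le C\nu^{-1/r}$. This is clear for $r=1$. For $r\ge2$, take any interval $B$ of length $\lceil\nu^{1/r}\rceil+1$. Inequality (5) gives $\|Dz_B\|_1\le C$. Applying (5) with order $r-1$ to $Dz_B$ proves the claim.

So for large $C_*$, the vector $z$ cannot take both values $\pm1$ on the first $(r+2)k$ indices. Hence $D^r\hat\theta$ has one sign there. Define
$$(Q\theta)_i=\sum_{l=0}^r(-1)^{r-l}\binom rl\theta_{i+lk},\qquad i\in[2k].$$
A difference with step $k$ is a sum of $k$ ordinary differences. Each $(Q\theta)_i$ is therefore a nonnegative combination of those entries of $D^r\theta$, and so $Q\hat\theta\ge0$ or $Q\hat\theta\le0$.

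For $i\in[k]$, however, $(Q\theta^*)_i=\theta^*_{i+rk}$ and $(Q\theta^*)_{i+k}=-r\theta^*_{i+rk}$. In either case $\|Q\hat\delta\|\ge\|\theta^*\|$. The operator norm of $Q$ is at most $2^r$. ∎

Now let the errors be as in Theorem 5. The variables $u_i=\tau-1\{\epsilon_i\le0\}$ are independent with mean zero. By (3),

$$0\le\hat M(\delta)+u^\top\delta\le\sum_i|\delta_i|\,1\{|\epsilon_i|\le|\delta_i|\}.\tag{16}$$

**Lemma 4.** *Let $m\in[n]$.*

*(a) With probability at least $1-Cm/n$, there is $\delta^{(m)}$ such that $\hat M(\delta^{(m)})\le-c_2n/m$ and $\|D^r\delta^{(m)}\|_1\le C_2nm^{-r-1/2}$.*

*(b) Fix $c'>0$ and suppose that $m\le n/\log n$. With probability at least $1-2n^{-2}$, for all $\delta$ and with $C$ depending on $c'$,*
$$u^\top\delta-c'm^{r-1/2}\|D^r\delta\|_1\le C\|\delta\|\sqrt{n/m}.$$

*Proof.* (a) Take $\lfloor n/m\rfloor$ disjoint $m$-bumps $b_j$, and put $d_j=am^{-1/2}b_j$. Let $\delta^{(m)}=\sum_j\sigma_jd_j$, where $\sigma_j\in\{-1,1\}$ satisfies $\sigma_ju^\top d_j=|u^\top d_j|$. The bound on $\|D^r\delta^{(m)}\|_1$ is immediate. By (16), $\hat M(\delta^{(m)})\le\sum_jW_j$, where
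$$W_j=-|u^\top d_j|+\sum_id_{ji}1\{|\epsilon_i|\le d_{ji}\}.$$

We have $E(u^\top d_j)^2=\tau(1-\tau)\|d_j\|^2$ and $E(u^\top d_j)^4\le3\|d_j\|^4$. Hölder's inequality gives $E|u^\top d_j|\ge ca$. Thus $EW_j\le-ca+2\bar fa^2$, which is a negative constant for small $a$. The $W_j$ are independent with variance at most $4a^2$, and Chebyshev's inequality gives the claim.

(b) Apply Lemma 2 to $\xi_i(z)=(\pm u_i-z)/2$, with $z_0=1$, $b=1/4$ and $x=2\log n$. These integrands are negative for $z>1$, so for all $\delta$,
$$u^\top\delta\le\|\delta\|^2/2+4\ell J(\delta)+C(n/\ell^2+\log n).$$
Let $\ell$ be a small multiple of $\sqrt m$. Use (6) with $k=m$, and $\|\delta\|_1/\sqrt m\le\|\delta\|^2+n/m$. This gives
$$u^\top\delta-c'm^{r-1/2}\|D^r\delta\|_1\le C(\|\delta\|^2+n/m).$$
Replace $\delta$ by $t\delta$, divide by $t$, and minimize over $t>0$. ∎

### C.3 Proof of Theorem 5

In the stated range, $H\ge1$ and $U\le\sqrt n$, and both $m_0$ and $n/m_0$ are at least $n^{1/(2r+1)}$. In particular $\log n=o(h_0)$ and $h_0=o(n)$. By Lagrange duality, a CQTF solution with positive radius is a PQTF solution for some $\nu\ge0$.

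**Part (a).** First we bound this multiplier from below, for any $\theta^*$ with $\|D^r\theta^*\|_1\le U$. Proposition 1 with $m=m_0$ and $x=\log n$ gives $\hat M(\hat\delta)\ge-C_3n\phi$.

Take $m=\lfloor am_0\rfloor$, with the constant $a$ so small that $c_2n/m\ge2C_3n\phi$. Comparing $\hat\theta$ with $\theta^*+\delta^{(m)}$ in the penalized objective gives
$$-C_3n\phi\le-c_2n/m+\nu(U+C_2nm^{-r-1/2})\le-2C_3n\phi+C\nu U .$$
By (11), $\nu\ge ch_0^r$.

Now take $k\asymp h_0$ with $C_*k^r\le ch_0^r$. Let $\theta^*$ be the bump of Lemma 3, with height a small multiple of $Uk^{r-1}$. Then $\|\hat\delta\|^2\ge cU^2h_0^{2r-1}=cn\phi H$. The failure probability is at most $1/n+Cm_0/n$.

**Part (b).** Let $k_0=(n/U^2)^{(2r-1)/(4r^2-2r+1)}\ge1$ and $m_1=k_0^{2r/(2r-1)}$. By (11),
$$U^2k_0^{2r-1}=n/m_1=n\phi H^\gamma,\qquad m_1\le m_0,\qquad k_0\le h_0 .$$
Put $k=\lfloor k_0\rfloor$. Let $\theta^*$ be the bump of Lemma 3 with height $aUk^{r-1}$, so that $\|D^r\theta^*\|_1\le CaU$. If $\nu\ge C_*k^r$, Lemma 3 gives the claim.

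Otherwise, let $m$ be the smallest element of $\{1,2,4,\dots\}$ with $m^{r-1/2}\ge2C_2\nu/c_2$. Then $m\le Cm_1$. With probability at least $1-Cn^{-1/(2r+1)}$, both parts of Lemma 4 hold for all powers of two in this range.

By (11), $\nu U\le Cm^{r-1/2}U\le Cn/m$. So for a small constant $a$, comparison with $\theta^*+\delta^{(m)}$ gives
$$\hat M(\hat\delta)+\nu\|D^r\hat\delta\|_1\le\hat M(\delta^{(m)})+\nu\|D^r\delta^{(m)}\|_1+2\nu\|D^r\theta^*\|_1\le-\frac{c_2n}{4m}.$$
Using (16),
$$\frac{c_2n}{4m}\le u^\top\hat\delta-\nu\|D^r\hat\delta\|_1\le C\|\hat\delta\|\sqrt{n/m}.$$
For $m=1$ the last step is Cauchy–Schwarz. For $m\ge2$ it is Lemma 4(b), since minimality of $m$ gives $\nu\ge c'm^{r-1/2}$. Hence $\|\hat\delta\|^2\ge cn/m\ge cn/m_1=cn\phi H^\gamma$. ∎

## References

Chan, T. F. and Esedoḡlu, S. (2005). Aspects of total variation regularized $L^1$ function approximation. *SIAM J. Appl. Math.* 65, 1817–1837.

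Ghoshal, D. and Chatterjee, S. (2026). An exact pointwise characterization for total variation denoising in quantile regression. arXiv:2605.01237.

Guntuboyina, A., Lieu, D., Chatterjee, S. and Sen, B. (2020). Adaptive risk bounds in univariate total variation denoising and trend filtering. *Ann. Statist.* 48, 205–229.

Kapralov, M. and Panigrahy, R. (2011). Prediction strategies without loss. *Advances in Neural Information Processing Systems* 24.

Kim, S.-J., Koh, K., Boyd, S. and Gorinevsky, D. (2009). $\ell_1$ trend filtering. *SIAM Review* 51, 339–360.

Koenker, R., Ng, P. and Portnoy, S. (1994). Quantile smoothing splines. *Biometrika* 81, 673–680.

Madrid Padilla, O. H. and Chatterjee, S. (2021). Quantile regression by dyadic CART. arXiv:2110.08665.

[MC] Madrid Padilla, O. H. and Chatterjee, S. (2022). Risk bounds for quantile trend filtering. *Biometrika* 109. arXiv:2007.07472.

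Mammen, E. and van de Geer, S. (1997). Locally adaptive regression splines. *Ann. Statist.* 25, 387–413.

Ortelli, F. and van de Geer, S. (2021). Prediction bounds for higher order total variation regularized least squares. *Ann. Statist.* 49. arXiv:1904.10871.

Rakhlin, A. and Sridharan, K. (2017). On equivalence of martingale tail bounds and deterministic regret inequalities. *Conference on Learning Theory*. arXiv:1510.03925.

Steidl, G., Didas, S. and Neumann, J. (2006). Splines in higher order TV regularization. *Int. J. Comput. Vis.* 70, 241–255.

Tibshirani, R. J. (2014). Adaptive piecewise polynomial estimation via trend filtering. *Ann. Statist.* 42, 285–323.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van de Geer, S. (2002). M-estimation using penalties or sieves. *J. Statist. Plann. Inference* 108, 55–69.

Zhang, T. and Chatterjee, S. (2023). Element-wise estimation error of generalized fused lasso. *Bernoulli* 29, 2691–2718.

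Zhang, Z., Ritscher, K. and Madrid Padilla, O. H. (2023). Quantile additive trend filtering. arXiv:2310.11711.
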